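# Sharp Linear Rates for Progressive Batching L-BFGS Without the Orthogonality Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The progressive batching L-BFGS method of Bollapragada, Mudigere, Nocedal, Shi and Tang selects its sample size by an inner product test on the current batch, and its steplength by a line search on the same batch. Its linear convergence theorem, however, requires exact gradient statistics, a short fixed step, and an orthogonality test that the algorithm never performs. In this paper, we remove all three requirements for problems with smooth sample functions, once the initial batch exceeds a threshold. We also determine the resulting worst-case rate. If the gradient covariance at the solution has rank $r$, the rate is $1-\exp(-\Theta(r\log^2 r))$ with a fixed step and $1-\exp(-\Theta(r^{3/2}\log r))$ with the line search.

## 1. Introduction

Progressive batching methods enlarge the sample when a statistical test indicates that the gradient estimate has become too noisy. The L-BFGS method of Bollapragada et al. (2018b) uses the inner product quasi-Newton (IPQN) test, which measures the noise only along the search direction. The test is cheap and permissive, but it leaves the noise in all other directions uncontrolled.

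For this reason, the main theorem of that paper assumes that a second test bounds the orthogonal component of the noise at every iteration. It also assumes that both tests use the true gradient and variance, and that the steplength is fixed and small. Every step then decreases the objective in expectation. The algorithm itself satisfies none of these assumptions, and its steps can increase the expected objective.

We show that it converges linearly nevertheless. The test need not detect excessive noise at every iteration. Since the sample size never decreases, it suffices that detection has a fixed positive probability within a fixed number of iterations.

### 1.1 Literature Review

Friedlander and Schmidt (2012) and Byrd et al. (2012) proved linear convergence when the sample grows geometrically, and the latter proposed the norm test. Hashemi et al. (2014) supplemented a similar test with a mechanism that forces geometric growth. Bollapragada et al. (2018a) introduced the inner product test for first-order methods, and added the orthogonality test in order to obtain a linear rate. Bollapragada et al. (2018b) carried both tests over to quasi-Newton methods, and Bollapragada and Wild (2021) treated the derivative-free setting. Espath et al. (2021) showed that the two tests together give the same rate as a norm test.

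These analyses of the inner product test concern its exact form. Lau et al. (2024) make the distinction from the sampled form explicit, and note that large-scale implementations may omit the orthogonality test. A recent preprint (arXiv:2612.28818, Proposition 1) shows, under mild conditions, that sampling until an empirical test passes cannot guarantee the usual relative variance bound. Cartis and Scheinberg (2018) and Paquette and Scheinberg (2020) analyze stochastic line searches, assuming that the gradient estimate is accurate in norm with a prescribed probability. The IPQN test gives no such guarantee. We are not aware of a published linear rate for a quasi-Newton method controlled by this test alone.

### 1.2 Contributions

We extend the linear convergence result of Bollapragada et al. (2018b, Theorem 3.1) in three ways. The orthogonality condition is deleted. The IPQN test may be evaluated on the batch itself. The steplength may be any constant in the full deterministic range, or may come from their stochastic line search.

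In exchange, we use the fact that the algorithm never reduces the sample size, and we assume smooth sample functions and a sufficiently large initial batch. Our rate also depends on the rank of the noise. We prove matching lower bounds for this dependence, and show that a condition on the initial batch is necessary.

## 2. The Progressive Batching Method

Consider the problem
$$\min_{x\in\mathbb R^d}F(x)=\mathbb E[F_i(x)],$$
where the $F_i$ are independent copies of a random function. Let $F_S$ be their average over a sample $S$, and write $g_k=\nabla F(x_k)$, $g_k^i=\nabla F_i(x_k)$ and $g_k^S=\nabla F_S(x_k)$. The iteration is
$$x_{k+1}=x_k-\alpha_kH_kg_k^{S_k}. \tag{1}$$
Each iteration has its own fresh i.i.d. sequence of functions, of which $S_k$ is an initial segment. We write $\mathbb E_k$, $\mathbb P_k$ and $\operatorname{Var}_k$ for conditioning on everything that precedes these draws. The sample variance $\operatorname{Var}_{i\in S}$ has divisor $|S|-1$, and uses squared norms for vectors.

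### 2.1 Sample Size Selection

Iteration $k$ inherits a sample size $n_k\ge2$ and uses a batch of size
$$|S_k|=n_{k+1}\ge\max\{n_k,b_k\}. \tag{2}$$
Given $\theta>0$, the number $b_k$ comes from one of two forms of the IPQN test. We set $b_k=0$ if its denominator vanishes.

**(E) Exact test.** The size $n_{k+1}$ is chosen before sampling, with
$$b_k=\frac{\operatorname{Var}_k\big((g_k^i)^TH_k^2g_k\big)}{\theta^2\|H_kg_k\|^4}.$$

**(S) Sampled test.** A pilot sample $S_k^0$ of size $n_k$ is drawn, and
$$b_k=\frac{\operatorname{Var}_{i\in S_k^0}\big((g_k^i)^TH_k^2g_k^{S_k^0}\big)}{\theta^2\|H_kg_k^{S_k^0}\|^4}.$$
Then $n_{k+1}$ is chosen, and the pilot is extended to $S_k$ by fresh samples.

The *minimal choice* in (2) is $n_{k+1}=\max\{n_k,\lceil b_k\rceil\}$.

### 2.2 The Steplength

We consider two rules. The constants $L$ and $\Lambda_2$ are defined in Assumptions 3.1 and (4).

**(F) Fixed step.** $\alpha_k=\alpha$, where $0<\alpha<2/(L\Lambda_2)$.

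**(LS) Line search.** Let $V_k=\operatorname{Var}_{i\in S_k}(g_k^i)$. Start from
$$a_k=\frac{\|g_k^{S_k}\|^2}{\|g_k^{S_k}\|^2+V_k/|S_k|}, \tag{3}$$
with $a_k=0$ if $g_k^{S_k}=0$. Given $c_1\in(0,1)$, halve the steplength until
$$F_{S_k}(x_{k+1})\le F_{S_k}(x_k)-c_1\alpha_k(g_k^{S_k})^TH_kg_k^{S_k}.$$

### 2.3 The Quasi-Newton Matrices

As in the original analysis, $H_k$ may be any symmetric matrix, determined before iteration $k$ draws its samples, such that
$$0\prec\Lambda_1I\preceq H_k\preceq\Lambda_2I. \tag{4}$$

Algorithm 1 of Bollapragada et al. (2018b), run with i.i.d. samples, full-overlap curvature pairs and variances taken over the whole sample, is the combination of (S) and (LS). For it, (4) is automatic when the sample gradients are $\bar L$-Lipschitz (cf. Berahas et al., 2016). Indeed, its stored pairs satisfy $y^Ts>\epsilon_0\|s\|^2$ for a fixed $\epsilon_0>0$, and $\|y\|\le\bar L\|s\|$. The scaling $y^Ts/y^Ty$ of a stored pair therefore lies in $[\epsilon_0/\bar L^2,1/\epsilon_0]$, and each update satisfies
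$$\|H_+^{-1}\|\le\|H^{-1}\|+\bar L^2/\epsilon_0,\qquad \|H_+\|\le(1+\bar L/\epsilon_0)^2\|H\|+1/\epsilon_0 .$$
Taking $H_k=I$ until a pair is stored, we obtain constants $\Lambda_1,\Lambda_2$ that depend only on $\bar L$, $\epsilon_0$ and the memory.

## 3. Convergence Analysis

Let $x^*$ minimize $F$, and put $\Delta_k=F(x_k)-F(x^*)$. For a $\mu$-strongly convex objective, Bollapragada et al. (2018b) proved that $\mathbb E\Delta_k\le(1-\mu\Lambda_1\alpha)^k\Delta_0$. They assume the exact test, a fixed step $\alpha\le1/((1+\theta^2+\nu^2)L\Lambda_2)$, and the orthogonality condition
$$\mathbb E_k\|\Pi_kH_kg_k^i\|^2\le\nu^2|S_k|\,\|H_kg_k\|^2\quad\text{for all }k, \tag{5}$$
where $\Pi_k$ projects onto the orthogonal complement of $H_kg_k$. We do not assume (5).

**Assumptions 3.1.** *The objective $F$ is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz. Each $\nabla F_i$ is $\bar L$-Lipschitz, where $\bar L\ge L$, and $\mathbb E\nabla F_i=\nabla F$. The vectors $\xi_i=\nabla F_i(x^*)$ have a finite covariance matrix $\Sigma$. The matrices $H_k$ satisfy (4).*

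Let $r=\operatorname{rank}\Sigma$ and $\sigma^2=\operatorname{tr}\Sigma$. We take $r\ge1$, since for $r=0$ linear convergence follows directly from Lemma A.2.

The threshold on the initial batch involves one more quantity. Write $\Sigma=QQ^T$ and $\xi_i=Q\zeta_i$, where $\zeta_i\in\mathbb R^r$ is centered with identity covariance. Let $K$ be the least positive integer such that, for all $m\ge K$ and all unit vectors $v$,
$$\mathbb P\Big(\sum_{i\le m}v^T\zeta_i\ge\tfrac12\sqrt m\Big)\ge\frac14,\qquad \mathbb P\Big(\sum_{i\le m}\zeta_i\zeta_i^T\succeq\tfrac m2I\Big)\ge\frac{15}{16}. \tag{6}$$
The second condition forces $K\ge r$. The central limit theorem, compactness of the sphere and the law of large numbers show that $K$ is finite.

If $\mathbb E(v^T\zeta_i)^4\le\kappa$ for all unit $v$, then $K\le\lceil100\kappa r^2\rceil$. To see this, note that the Berry–Esseen error in the first probability is at most $\frac12\sqrt{\kappa/m}$ (Shevtsova, 2011). By Chebyshev's inequality in the Frobenius norm, the second event fails with probability at most $4\kappa r^2/m$.

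We can now state the main result.

**Theorem 3.2.** *Suppose that Assumptions 3.1 hold, and let $\{x_k\}$ be generated by (1)–(2) with any $\theta>0$ and any $x_0$. Define $\psi(r)$ as follows.*

| Case | Test | Steplength | Covariance | $\psi(r)$ |
|---|---|---|---|---|
| (i) | (E) or (S) | (F) | arbitrary | $r\log^2(2r)$ |
| (ii) | (E) or (S) | (LS) | arbitrary | $r^{3/2}\log(2r)$ |
| (iii) | (S) | (F) or (LS) | nonsingular | $r\log(2r)$ |

*There is a constant $C$ such that, if $n_0\ge CKr^2$, then for all $k$,*
$$\mathbb E[F(x_k)-F(x^*)]\le C\rho^k\Big(F(x_0)-F(x^*)+\frac{\sigma^2}{n_0}\Big),\qquad \rho=1-e^{-C\psi(r)}. \tag{7}$$
*The constant depends only on $\mu,L,\bar L,\Lambda_1,\Lambda_2,\theta$, on $\alpha$ or $c_1$, and, in case (iii), on the condition number of $\Sigma$.*

The proof is in Appendix A. The range in (F) cannot be enlarged, even for noiseless quadratics. Cases (i) and (ii) place no condition on the small eigenvalues of $\Sigma$, so they cover problems in which the noise is invisible to the test at some iterates. Safeguards that only enlarge the sample are permitted by (2).

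The idea of the proof is as follows. Let $t$ be a small multiple of a leading eigenvector of $\Sigma$. If the sampling error stays near $t$ for several iterations, the method minimizes the tilted function $F(x)+t^Tx$, whatever the matrices $H_k$ are. Near the minimizer of that function, $\nabla F\approx-t$. The gradient is then small and aligned with the noise, so the test doubles the sample. This use of the noise as a control, combined with a drift inequality, follows a familiar pattern from the stability theory of Markov chains (Meyn and Tweedie, 2009).

## 4. Worst-Case Examples

The rate in (7) deteriorates quickly with $r$. Our second result shows that this behavior belongs to the method, and that all three functions $\psi$ have the correct order.

**Theorem 4.1.** *Fix $\theta>0$, one of the cases of Theorem 3.2, and a test and steplength rule allowed in that case, with $\alpha\in(0,2)$ or $c_1\in(0,\frac12]$. Use the minimal choice in (2). There are constants $c,r_0>0$ with the following property. For each $r\ge r_0$, there is a quadratic problem with $\mu=L=\bar L=1$ and Gaussian noise of rank $r$, and a choice of matrices $\frac14I\preceq H_k\preceq I$, such that*
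$$\limsup_{k\to\infty}\,(\mathbb E\Delta_k)^{1/k}\ge1-e^{-c\psi(r)}$$
*for every $x_0$ and every $n_0\ge r^2$. In case (iii), $\Sigma=I$ and the $H_k$ are the L-BFGS matrices.*

The proof is in Appendix B. The next example shows that the threshold on $n_0$ must, in general, grow at least linearly with $r$.

**Proposition 4.2.** *For any $\theta>0$, $n_0\ge2$ and $d\ge n_0+\theta^{-2}$, there is a problem in $\mathbb R^d$ with $\mu=L=\bar L=1$ on which the minimal choice under (E), with $H_k=I$ and $\alpha=1$, does not converge.*

*Proof.* Let $F_i(x)=\frac12\|x-z^i\|^2$, where $z^i$ is uniform on the coordinate vectors, and let $x_0$ be one of those vectors. Then $x^*=(1/d,\dots,1/d)$ and $\Sigma\preceq I/d$. If $x_k$ is an average of $n_0$ coordinate vectors, repetitions allowed, then $\|x_k-x^*\|^2\ge1/n_0-1/d>0$. Hence
$$b_k\le\frac1{d\theta^2\|x_k-x^*\|^2}\le\frac{n_0}{\theta^2(d-n_0)}\le n_0.$$
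The sample does not grow, and $x_{k+1}$ is again such an average. ∎

## 5. Final Remarks

The IPQN test alone yields linear convergence, including in its sampled form and with the stochastic line search. What the orthogonality condition supplies is a rate independent of the dimension. When the hypotheses of the original theorem hold with a moderate $\nu$, its bound remains the better one.

Some questions are left open. The lower bounds in cases (i) and (ii) range over all matrices satisfying (4), and we do not know whether L-BFGS matrices attain them. We have not found the smallest admissible initial batch. Our analysis also excludes multi-batch curvature pairs, for which $H_k$ depends on $S_k$.

## Appendix A. Convergence Analysis

Throughout, $c$ and $C$ denote positive constants with the dependence stated in Theorem 3.2. Their values may change from line to line. Let $\lambda=\|\Sigma\|$ and $\bar r=\sigma^2/\lambda\in[1,r]$. The errors $e_i(z)=\nabla F_i(z)-\nabla F(z)$ satisfy
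$$\|e_i(z)-\xi_i\|\le2\bar L\|z-x^*\|. \tag{8}$$
For $t\in\mathbb R^d$, define $F^t(x)=F(x)+t^Tx$ and $\Delta^t=F^t-\min F^t$. We use the standard bounds
$$2\mu\Delta^t(x)\le\|\nabla F(x)+t\|^2\le2L\Delta^t(x),\qquad \mu\|x-x^*\|\le\|\nabla F(x)\|. \tag{9}$$
Under (F), we set $a_k=1$. Under (LS), the Armijo condition holds for every steplength up to $2(1-c_1)/(\bar L\Lambda_2)$. Hence, for both rules,
$$ca_k\le\alpha_k\le Ca_k. \tag{10}$$

### A.1 Descent to the Noise Level

Our first lemma holds for every realization of the batch. It is therefore unaffected by the dependence of $\alpha_k$ and $|S_k|$ on the samples.

**Lemma A.1.** *There are constants $M\in\mathbb N$, $\gamma\in(0,1)$ and $C_1$ such that the following holds for every $t$. Let $z_l=x_k-(l/M)H_k(g_k+t)$ for $0\le l\le M$, and let*
$$\mathcal E=\max_l\|\nabla F_{S_k}(z_l)-\nabla F(z_l)-t\|.$$
*Then*
$$\Delta^t(x_{k+1})\le(1-\gamma a_k)\Delta^t(x_k)+C_1a_k\mathcal E^2 .$$

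*Proof.* Write $g=g_k+t$, $\hat g=g_k^{S_k}$ and $\phi=F_{S_k}-F^t$. Then $\nabla\phi$ is $2\bar L$-Lipschitz, and $\hat g-g=\nabla\phi(x_k)$ has norm at most $\mathcal E$. Each point $x_k-sH_k\hat g$ with $s\in[0,1]$ lies within $\Lambda_2(\mathcal E+\|g\|/M)$ of some $z_l$. On this segment, therefore,
$$\|\nabla\phi\|\le D:=\mathcal E+2\bar L\Lambda_2(\mathcal E+\|g\|/M).$$
Under (LS), the Armijo condition and the identity $F^t=F_{S_k}-\phi$ give
$$F^t(x_{k+1})-F^t(x_k)\le\alpha_k\big(-c_1\Lambda_1\|\hat g\|^2+\Lambda_2D\|\hat g\|\big).$$
Under (F), the same inequality holds with $c_1:=1-\alpha L\Lambda_2/2>0$, by smoothness of $F^t$ and the bound $\|H_k\hat g\|^2\le\Lambda_2\hat g^TH_k\hat g$.

By Young's inequality and $\|\hat g\|^2\ge\frac12\|g\|^2-\mathcal E^2$, the right side is at most
$$\alpha_k\big(-\tfrac14c_1\Lambda_1\|g\|^2+C\|g\|^2/M^2+C\mathcal E^2\big),$$
where $C$ does not depend on $M$. Choose $M$ so that $C/M^2\le c_1\Lambda_1/8$, and apply (9) and (10). ∎

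**Lemma A.2.** *If $n_k\ge C$, then $\mathbb E_k\Delta_{k+1}\le(1-\gamma/2)\Delta_k+C\sigma^2/n_k$.*

*Proof.* Take $t=0$ in Lemma A.1. Both steplength rules satisfy $(1-a_k)\|g_k^{S_k}\|^2\le V_k/n_{k+1}$. By (9), it follows that $\mu(1-a_k)\Delta_k\le V_k/n_{k+1}+\mathcal E^2$, and so
$$\Delta_{k+1}\le(1-\gamma)\Delta_k+C(\mathcal E^2+V_k/n_{k+1}). \tag{11}$$

The points $z_l$ are determined before sampling. By (8) and (9), $\mathbb E_k\|e_i(z_l)\|^2\le\bar V:=C(\sigma^2+\Delta_k)$. The running means of the $e_i(z_l)$ form a reversed martingale, so Doob's inequality gives
$$\mathbb E_k\sup_{m\ge n_k}\Big\|\frac1m\sum_{i\le m}e_i(z_l)\Big\|^2\le\frac{4\bar V}{n_k}.$$
Thus $\mathbb E_k\mathcal E^2\le4(M+1)\bar V/n_k$. Moreover,
$$\frac{V_k}{n_{k+1}}\le2\sum_{i\ge1}\frac{\|e_i(x_k)\|^2}{\max\{i,n_k\}^2},$$
and the right side has conditional mean at most $4\bar V/n_k$. Insert these bounds in (11). For $n_k\ge C$, the resulting multiple of $\Delta_k/n_k$ is at most $\gamma\Delta_k/2$. ∎

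### A.2 Prescribing the Sampling Error

We need a lower bound on the probability that a sum lands near a given point. This probability is exponentially small in $r$, so a direct normal approximation would require very large batches. We instead guide the sum toward its target in blocks of decreasing size.

**Lemma A.3.** *Let $A\ge16$, $m\ge1$, $\|w\|^2\le Arm$ and $R^2\ge32A^2Kr^2$. Put $N_*=R^2/(4Ar)$ and $J=2+8Ar\log^+(m/N_*)$. With probability at least $16^{-J}$,*
$$\Big\|\sum_{i\le m}\zeta_i-w\Big\|\le R,\qquad\sum_{i\le m}\|\xi_i\|^2\le16\sigma^2m,\qquad\sum_{i\le m}\xi_i\xi_i^T\succeq\frac{m-N_*}2\,\Sigma .$$

*Proof.* Reveal the vectors in blocks. Let $N$ be the number not yet revealed, and let $D$ be the sum of the revealed $\zeta_i$ minus $w$. We maintain the inequality $\|D\|^2\le ArN$, which holds initially.

While $N>N_*$, reveal $\ell=\lceil N/(8Ar)\rceil$ vectors. The assumption on $R$ gives $K\le\ell\le N/(4Ar)$. Let $Z$ be the sum of the $\zeta_i$ in this block, and require that the block satisfy
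$$D^TZ\le-\tfrac12\sqrt\ell\,\|D\|,\quad \|Z\|^2\le16r\ell,\quad\sum\|\xi_i\|^2\le16\sigma^2\ell,\quad\sum\xi_i\xi_i^T\succeq\tfrac\ell2\Sigma .$$
By (6) and Markov's inequality, this has conditional probability at least $\frac14-\frac3{16}=\frac1{16}$. The function $s^2-\sqrt\ell s$ attains its maximum over $[0,\sqrt{ArN}]$ at the right endpoint. Therefore
$$\|D+Z\|^2\le ArN-\sqrt{ArN\ell}+Ar\ell\le Ar(N-\ell),$$
where the last step uses $N\ge4Ar\ell$. The inequality is thus preserved.

Each block multiplies $N$ by at most $1-1/(8Ar)$, so $N\le N_*$ after at most $J-1$ blocks. Take the remaining vectors as a final block, and impose only the second and third requirements. These hold with probability at least $7/8$, and give $\|D+Z\|\le2\sqrt{ArN_*}=R$. The other two conclusions follow by summing over the blocks. ∎

We next apply this estimate to the batches of the algorithm. Fix $A\ge16$ and $\epsilon\in(0,1]$. Given an integer $n$, set $h=\sqrt{\lambda/n}$. Call points $z_0,\dots,z_M$ and a target $\tau$ *admissible* if
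$$\|z_l-x^*\|^2\le Arh^2\ \text{ for all } l,\qquad\tau=Qw\ \text{ for some } w \text{ with }\|w\|^2\le Ar/n .$$

**Lemma A.4.** *There are a constant $C$, which may also depend on $A$ and $\epsilon$, and a number $p\ge e^{-Cr\log(2r)}$, such that the following hold for $n\ge CKr^2$ and admissible data.*

*(a) With probability at least $p$, a group of $m$ fresh samples, where $1\le m\le2n$, satisfies*
$$\max_l\Big\|\sum_i(e_i(z_l)-\tau)\Big\|\le\tfrac12\epsilon nh,\qquad\sum_i\|\xi_i\|^2\le16\sigma^2m,$$
*and also $\sum_i\xi_i\xi_i^T\succeq\frac n4\Sigma$ if $m\ge n$.*

*(b) Suppose that $n\le n_j<2n$, that $z_0=x_j$, and that the data are determined before iteration $j$. With conditional probability at least $p^2$, either $n_{j+1}\ge2n$ or*
$$\max_l\|\nabla F_{S_j}(z_l)-\nabla F(z_l)-\tau\|\le\epsilon h,\qquad\frac{\bar rh^2}{50}\le\frac{V_j}{n_{j+1}}\le36\bar rh^2 . \tag{12}$$

*Proof.* (a) Apply Lemma A.3 with parameter $2A$, target $mw$ and $R=\epsilon\sqrt n/4$. Then $N_*\le n/2$ and $m/N_*\le Cr$. With probability at least $2p:=e^{-Cr\log(2r)}$, we obtain the last two assertions together with
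$$\Big\|\sum_i(\xi_i-\tau)\Big\|\le\sqrt\lambda R=\tfrac14\epsilon nh.$$

A sum of $m$ independent centered vectors of norm at most $B$ has norm exceeding $s$ with probability at most $2e^{-s^2/(2mB^2)}$ (Pinelis, 1994, Theorem 3.5). By (8), the probability that $\|\sum_i(e_i(z_l)-\xi_i)\|>\frac14\epsilon nh$ for some $l$ is thus at most $2(M+1)e^{-cn/r}$. Since $K\ge r$, this is at most $p$ when the constant in $n\ge CKr^2$ is large enough.

(b) Under (E), apply (a) to $S_j$, unless $n_{j+1}\ge2n$. Under (S), apply it to the pilot. If $n_j<n_{j+1}<2n$, apply it again, conditionally, to the added samples. This gives the first part of (12).

For the second part, write
$$g_j^i-g_j^{S_j}=\xi_i+\big(\nabla F_i(x_j)-\nabla F_i(x^*)-g_j^{S_j}\big). \tag{13}$$
The term in parentheses has norm at most $C\sqrt r\,h$, which is at most $\sigma/8$ for $n\ge Cr$. The mean of $\|\xi_i\|^2$ over $S_j$ lies in $[\sigma^2/8,16\sigma^2]$. The triangle inequality now gives $\sigma/5\le\sqrt{V_j}\le6\sigma$. Finally, $n\le n_{j+1}<2n$ and $\sigma^2/n=\bar rh^2$. ∎

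When (12) holds, we say that iteration $j$ is *steered to $\tau$*.

### A.3 Growth of the Sample Size

**Lemma A.5.** *Fix a constant $B$. There is an integer $T$, with $T\le C\log(2r)$ in case (i), $T\le C\sqrt r$ in case (ii) and $T=1$ in case (iii), such that*
$$\mathbb P_k(n_{k+T}\ge2n_k)\ge e^{-C\psi(r)}$$
*whenever $n_k\ge CKr^2$ and $\Delta_k\le B\sigma^2/n_k$.*

*Proof.* Let $n=n_k$ and $h=\sqrt{\lambda/n}$, and let $u$ be a unit eigenvector of $\Sigma$ for $\lambda$. Note that $hu=Qw$ for a vector $w$ of norm $n^{-1/2}$. Define
$$\delta=\min\Big\{1,\frac{\Lambda_1^2}{64\theta\Lambda_2^2}\Big\},\qquad\eta=\frac{\delta\Lambda_1^2}{4\Lambda_2^2},\qquad t=\delta hu,\qquad y_j=\frac{\Delta^t(x_j)}{h^2}.$$
By (9), $y_k\le B'\bar r$ with $B'=(2LB+1)/\mu$.

We construct an event on which $y_j$ decreases until the sample size reaches $2n$. We stop as soon as it does, so we may assume $n_j<2n$ at each iteration considered. By (9), we can fix $A$ so that the points $z_l$ of Lemma A.1 are admissible whenever $y_j\le B'\bar r$. Every target $\omega hu$ with $|\omega|\le2\sqrt r$ is admissible as well. Put $y_*=\eta^2/(2L)$, and fix $\epsilon>0$ with
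$$\epsilon\le\frac{\eta\Lambda_1}{2\Lambda_2},\qquad C_1\epsilon^2\le\frac{\gamma y_*}2 . \tag{14}$$

*Step 1: the test fails when its gradient is near $-t$.* Let $\tilde g$ be the gradient used by the test at iteration $j$, namely $g_j$ under (E) and the pilot gradient under (S). Suppose that $y_j\le B'\bar r$ and $\|\tilde g+t\|\le2\eta h$. Under (S), suppose also that the pilot satisfies $\sum\xi_i\xi_i^T\succeq\frac n4\Sigma$. With $v=H_j^2\tilde g$, we have
$$0<\|\tilde g\|\le2\delta h,\qquad|u^Tv|\ge\delta h\Lambda_1^2-2\eta h\Lambda_2^2=\tfrac12\delta h\Lambda_1^2 .$$
As in (13), $g_j^i-\tilde g$ differs from $\xi_i$ by at most $C\sqrt r\,h$. Also $v^T\Sigma v\ge\lambda(u^Tv)^2$. For $n\ge Cr$, the square root of the numerator of $b_j$ is therefore at least
$$\sqrt{v^T\Sigma v/8}-C\sqrt r\,h\|v\|\ge\tfrac18\delta h\Lambda_1^2\sqrt\lambda .$$
Consequently,
$$b_j\ge\frac{n\Lambda_1^4}{1024\,\theta^2\Lambda_2^4\delta^2}\ge2n .$$

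In case (iii), the target $\tau=-g_k-t$ satisfies $\|Q^{-1}\tau\|^2\le\operatorname{cond}(\Sigma)\|\tau\|^2/\lambda\le Cr/n$. It is admissible once $A$ is enlarged. Applying Lemma A.4(a) to the pilot at $j=k$ settles this case.

In cases (i) and (ii), it suffices to reach an iterate with
$$\|g_j+t\|\le\eta h. \tag{15}$$
At such an iterate the sample size reaches $2n$ surely under (E). Under (S) it does so with probability at least $p$, by Lemma A.4(a) with $\tau=0$. In the next two steps we suppose that (15) fails, and write $g=g_j+t$ and $\hat g=g_j^{S_j}$. By (9), $y_j\ge y_*$.

*Step 2: reaching (15) with a fixed step.* If iteration $j$ is steered to $t$, Lemma A.1 and (14) give
$$y_{j+1}\le(1-\gamma a_j/2)y_j . \tag{16}$$
Under (F) we have $a_j=1$, so (15) holds after at most $C\log(2r)$ steered iterations.

*Step 3: reaching (15) with the line search.* Put $s=\|g\|/(\sqrt{\bar r}\,h)$, so that $c\sqrt{y_j/\bar r}\le s\le C$. We claim that steering to a suitable target gives
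$$y_{j+1}\le(1-cs)y_j. \tag{17}$$
Let $s_0\le1/16$ be a positive constant, chosen below. If $s\ge s_0$, steer to $t$. Then $\|\hat g\|\ge\|g\|/2$, so (3) and (12) give $a_j\ge c$, and (17) follows from (16).

If $s<s_0$, we lengthen the trial step by adding noise in a harmless direction. Steer to $t+\omega hu$, where
$$|\omega|=4\sqrt{s_0s\bar r},\qquad\omega\,g^TH_ju\ge0.$$
This target is admissible and is determined before sampling. We have $\|g\|\le|\omega|h/4$. By (12) and (14), $\hat g=g+\omega hu+e$ with $\|e\|\le\Lambda_1\|g\|/(2\Lambda_2)$. Hence
$$g^TH_j\hat g\ge\tfrac12\Lambda_1\|g\|^2,\qquad4s_0s\le\frac{\|\hat g\|^2}{\bar rh^2}\le64s_0s .$$
By (3) and (12), $s_0s/10\le a_j\le3200s_0s$. Thus $a_j\|\hat g\|^2\le C's_0^2\|g\|^2$ for an absolute constant $C'$. Since $\alpha_j\le a_j$, smoothness of $F^t$ yields
$$\Delta^t(x_{j+1})\le\Delta^t(x_j)-\tfrac12\alpha_j\big(\Lambda_1-C'L\Lambda_2^2s_0^2\big)\|g\|^2 .$$
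Choose $s_0$ so that the expression in parentheses is at least $\Lambda_1/2$. Then (9) and (10) prove (17).

It follows from (17) that $y_{j+1}^{-1/2}\ge y_j^{-1/2}+c/\sqrt{\bar r}$. Since $y_j\ge y_*$ as long as (15) fails, (15) holds after at most $C\sqrt r$ steered iterations.

*Step 4: the probability.* Let $T$ exceed the bound of Step 2 or Step 3 by one. By Lemma A.4(b) and Step 1, the sample size reaches $2n$ within $T$ iterations with probability at least $p^{2T}\ge e^{-C\psi(r)}$. ∎

### A.4 Proof of Theorem 3.2

The sequence $\beta_k=\sigma^2/n_k$ is nonincreasing. Iterating Lemma A.2 therefore gives a constant $B_0$ such that
$$\mathbb E_k\Delta_{k+j}\le(1-\gamma/2)^j\Delta_k+B_0\beta_k\qquad(j\ge0). \tag{18}$$
Apply Lemma A.5 with $B=8B_0$, and denote its probability bound by $\pi=e^{-C\psi(r)}$. Increase $T$ by a constant, if necessary, so that $(1-\gamma/2)^T\le\frac12$. Define
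$$\Phi_k=\Delta_k+4B_0\beta_k/\pi .$$

If $\Delta_k>8B_0\beta_k$, use (18) together with $\beta_{k+T}\le\beta_k$. Otherwise use (18) together with $\mathbb E_k\beta_{k+T}\le(1-\pi/2)\beta_k$, which follows from Lemma A.5. In both cases,
$$\mathbb E_k\Phi_{k+T}\le\Phi_k-\tfrac14\Delta_k-B_0\beta_k=(1-\pi/4)\Phi_k .$$
Combining this contraction with (18), we obtain for every $k$
$$\mathbb E\Delta_k\le(\Delta_0+B_0\beta_0)\min\Big\{1,\ \frac8\pi e^{-\pi k/(4T)}\Big\}.$$
Now use $\min\{1,y\}\le y^s$ with $s=1/\log(8/\pi)\in(0,1)$. This gives
$$\mathbb E\Delta_k\le e\,(\Delta_0+B_0\beta_0)\exp\Big(-\frac{\pi k}{4T\log(8/\pi)}\Big),$$
which implies (7) after enlarging $C$. ∎

## Appendix B. Analysis of the Worst-Case Examples

We prove Theorem 4.1. Here constants depend only on $\theta$ and, under (F), on $\alpha$. We take $r$ sufficiently large.

### B.1 The Problems

For cases (i) and (ii), let $x=(u,v)\in\mathbb R^r\times\mathbb R^{r+1}$, let $\zeta_i\sim N(0,I_r)$, and define
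$$F_i(x)=\tfrac12\|x\|^2+\zeta_i^Tu,\qquad H_k=\begin{pmatrix}\frac12I&\frac14U_k^T\\[2pt] \frac14U_k&\frac12I\end{pmatrix}.$$
Here $U_k\in\mathbb R^{(r+1)\times r}$ has orthonormal columns, all orthogonal to $v_k$. The eigenvalues of $H_k$ lie in $[\frac14,\frac34]$.

For case (iii), delete the variable $v$ and use L-BFGS. Every curvature pair has $y=s$, so $H_k=I$ for all $k$. In both problems $x^*=0$. The line search accepts $\alpha_k=a_k$, because $a_k\le1$, $H_k\preceq I$ and $c_1\le\frac12$.

Under (E), set $S_k^0=S_k$. Let $\bar\zeta_S$ be the mean of the $\zeta_i$ over $S$, and put
$$W_k=|S_k^0|\,\|u_k+\bar\zeta_{S_k^0}\|^2,\qquad Y_k=n_k\|v_k\|^2,$$
with $Y_k=0$ in case (iii). Given the past, $W_k$ is a noncentral $\chi_r^2$ variable, independent of the sample covariance $\hat\Sigma_k$ of the $\zeta_i$ in $S_k^0$. It stochastically dominates a central $\chi^2_r$ variable, so
$$\mathbb P_k(W_k\le w)\le(ew/r)^{r/2},\qquad\mathbb E_kW_k^{-l}\le Cr^{-l}\quad(l=1,2,3). \tag{19}$$
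Since $\frac14I\preceq H_k\preceq I$, the definitions of $b_k$ give
$$\frac{b_k}{n_k}\le\frac{16}{\theta^2Y_k}\ \text{ under (E)},\qquad\frac{b_k}{n_k}\le\frac{16\|\hat\Sigma_k\|}{\theta^2(Y_k+W_k)}\ \text{ under (S)}. \tag{20}$$

Call an iteration *regular* if, for all $m\ge r^2$, the sample covariance of the first $m$ vectors $\zeta_i$ in its sequence lies between $\frac12I$ and $2I$. The singular values of an $N\times r$ standard Gaussian matrix, $N\ge r$, lie within $\sqrt r+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $N=m-1$ and summing over $m$, we see that an iteration is irregular with probability at most $e^{-cr^2}$.

Let $\omega=32/\theta^2$. By (20), if the sample grows in a regular iteration $k$, then $Y_k<\omega$. Under (S), also $W_k<\omega$.

### B.2 The Sample Rarely Grows

**Lemma B.1.** *For all $k\ge r$, we have $\mathbb P(n_{k+1}>n_k)\le e^{-c\psi(r)}$.*

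*Proof.* In case (iii), the probability is at most $e^{-cr^2}+(e\omega/r)^{r/2}$ by (19), which suffices.

In the other cases, let $Y_j'=n_{j+1}\|v_j\|^2\ge Y_j$ and $W_j'=n_{j+1}\|u_j+\bar\zeta_{S_j}\|^2$. The two terms in
$$v_{j+1}=(1-\alpha_j/2)v_j-\tfrac14\alpha_jU_j(u_j+\bar\zeta_{S_j})$$
are orthogonal, so
$$Y_{j+1}=(1-\alpha_j/2)^2Y_j'+\tfrac1{16}\alpha_j^2W_j'. \tag{21}$$
We have $W_j=W_j'$ unless the sample grows under (S). Hence $W_j\le\max\{W_j',\omega\}$ in every regular iteration.

We will choose an integer $J$ with the following property: if iterations $k-J,\dots,k$ are regular and the sample grows at iteration $k$, then
$$W_j\le Cr^{2/3}\qquad\text{for }k-J\le j<k. \tag{22}$$

Under (F), let $q=(1-\alpha/2)^2\in(0,1)$ and $J=\lfloor\log r/(2\log(1/q))\rfloor$. By (21),
$$\omega>Y_k\ge\tfrac1{16}\alpha^2q^{k-1-j}W_j'\ge\tfrac1{16}\alpha^2r^{-1/2}W_j'$$
for $k-J\le j<k$. This proves (22).

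Under (LS), put $X=Y_j'+W_j'$. In a regular iteration, $\alpha_j=X/(X+V_j)$ with $r/2\le V_j\le2r$, and in particular $X\ge\alpha_jr/2$. Suppose that $Y_{j+1}\le2\omega$. Then (21) gives $Y_j'\le8\omega$ and $\alpha_j^2X\le40\omega$. Hence $\alpha_j\le Cr^{-1/3}\le\frac12$, and
$$W_j'\le X=\frac{\alpha_jV_j}{1-\alpha_j}\le Cr^{2/3}.$$
Expanding (21) also gives
$$Y_{j+1}\ge Y_j'-\alpha_jY_j'+\tfrac1{16}\alpha_j^2X\ge Y_j-8\omega\alpha_j+\tfrac1{32}r\alpha_j^3\ge Y_j-\frac C{\sqrt r},$$
where the last step minimizes over $\alpha_j\ge0$. Take $J=\lfloor c\sqrt r\rfloor$ with $c$ small. Backward induction from $Y_k<\omega$ shows that $Y_j\le2\omega$ for $k-J\le j\le k$, and (22) follows.

Applying (19) successively to the $J$ events in (22), we conclude that
$$\mathbb P(n_{k+1}>n_k)\le(J+1)e^{-cr^2}+(Cr^{-1/3})^{rJ/2}\le e^{-cJr\log r}.$$
The integer $J$ has order $\log r$ under (F) and order $\sqrt r$ under (LS), which proves the lemma. ∎

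### B.3 Proof of Theorem 4.1

We first check that $\mathbb E[b_k/n_k]\le C$ for $k\ge1$. Under (S), this follows from (19), (20), independence, and $\mathbb E_k\|\hat\Sigma_k\|\le r$.

Under (E), equation (21) gives $Y_k\ge\alpha_{k-1}^2W_{k-1}/16$. For a fixed step, (19) and (20) then suffice. For the line search, use in addition $1/\alpha_{k-1}\le1+V_{k-1}/W_{k-1}$. Here $V_{k-1}$ is conditionally independent of $W_{k-1}$ and has conditional second moment at most $3r^2$.

When the sample grows, $\log^2(n_{k+1}/n_k)\le n_{k+1}/n_k\le2b_k/n_k$. The Cauchy–Schwarz inequality and Lemma B.1 therefore give
$$\mathbb E\log(n_{k+1}/n_k)\le\varepsilon:=e^{-c\psi(r)}\qquad(k\ge r).$$
The earlier increments have finite means. For $k=0$, this holds by the same bound under (S), while under (E) the size $n_1$ is deterministic. Thus $\mathbb E\log n_k\le k\varepsilon+O(1)$ as $k\to\infty$.

Let $\mathcal A_k$ be the event that iteration $k$ is regular, the sample does not grow, and $W_k\ge r/4$. By (19) and Lemma B.1, $\mathbb P(\mathcal A_k)\ge\frac12$ for $k\ge r$. On this event, $\alpha_k=\alpha$ under (F) and $\alpha_k\ge1/9$ under (LS). Hence
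$$\Delta_k+\Delta_{k+1}\ge\tfrac14\|x_{k+1}-x_k\|^2\ge c/n_k .$$
Since $\log n_k\ge0$, Jensen's inequality conditional on $\mathcal A_k$ yields
$$\mathbb E\Delta_k+\mathbb E\Delta_{k+1}\ge\tfrac c2\exp(-2\,\mathbb E\log n_k).$$
It follows that $\limsup_k(\mathbb E\Delta_k)^{1/k}\ge e^{-2\varepsilon}\ge1-2\varepsilon$. Decreasing $c$ absorbs the factor $2$ and completes the proof. ∎
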